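# Optimality Preservation under Constrained Exploration Is Undecidable in Unknown Grid Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor that forbids certain action sequences preserves the optimality of a reinforcement-learning process if every state-action pair can still be visited. Chen showed how to check this when a deterministic model of the environment is known, and left open how to check it in advance when the model is unknown. We prove that no general check exists: it is undecidable whether a finite list of forbidden sequences of the four compass moves preserves optimality in every grid world. Indeed, no algorithm separates the lists that preserve optimality in every grid world from those that destroy it in almost every large one. If the size of the grid is given (in unary) and only the obstacles are unknown, the problem is coNP-complete. The proof constructs a supervisor that observes nothing, yet confines the agent only in surroundings that encode an accepting computation. We also show that the problem is decidable for grids of bounded height, and that every sufficiently sparse list preserves optimality.

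**Keywords** *Constrained exploration, optimality preservation, unknown environment, undecidability, automata, tilings*

## 1 Introduction

The convergence guarantees of tabular reinforcement learning require the agent to keep trying every action at every state. A restriction on the behavior of the agent can violate this requirement. Chen [7] studied restrictions given by a prefix-closed regular language $\mathcal L$ of action sequences. He showed that the supervisor enforcing $\mathcal L$ is optimality-preserving exactly when $\mathcal L$ *covers* the environment, meaning that each state-action pair is visited by some string of $\mathcal L$.

The supervisor can be built without knowing the environment, but checking coverage requires a complete model. Chen identifies this as the key limitation of his approach, and states the goal of establishing optimality preservation before learning starts [7, Sections 1.3 and 6]. We ask whether this goal can be met without a model.

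### 1.1 The certification problem

Some knowledge of the environment is necessary, since any given string is the only route to the last state of a suitable combination lock. We assume that the environment is known to be a *grid world*: a finite connected set of square cells, with actions $\mathsf N,\mathsf E,\mathsf S,\mathsf W$, in which a blocked move leaves the agent in place. Only the floor plan is unknown. The specification is a finite list of action sequences that must never be executed.

**Example 1.1.** Suppose that $\mathsf{EE}$ is forbidden. At any cell of any grid world, at least one of $\mathsf{NS}$ and $\mathsf{SN}$ returns the agent to that cell. By inserting such a detour after each $\mathsf E$, the agent can follow any route and then take any action. This list therefore covers every grid world.

Suppose instead that $\mathsf{NE}$, $\mathsf{EE}$ and $\mathsf{WE}$ are forbidden. Then, after its first move, the agent can never take $\mathsf E$ in the top row of a $4\times4$ grid. These are essentially the two scenarios of [7, Section 5.4].

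The *certification problem* is the following. *Given a finite list of forbidden action sequences, decide whether the supervisor that enforces it is optimality-preserving in every grid world.*

Our main result, Theorem 5.1, turns any Turing machine into a list of forbidden sequences. If the machine does not accept, the list covers every grid world. If it accepts, then in all but an exponentially small fraction of large floor plans, a positive fraction of the cells cannot be reached, wherever the agent starts.

### 1.2 Literature survey

Restricting behavior by disabling actions originates in supervisory control [15], and is known in reinforcement learning as shielding [1]. Recent work builds shields for unknown environments from data [4, 11]. Its objective is safety. It does not decide beforehand whether the unconstrained optimum remains learnable.

Grid worlds have also been studied with agents that sense nothing. A single infinite action sequence explores every finite grid world [8, 17], and David and Tiba [8] obtain such sequences for certain families of infinite mazes. These works construct one successful behavior. We ask whether a *given* set of behaviors is sufficient.

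### 1.3 Novelty, key limitation, and application context

To our knowledge, no hardness result was known for the certification problem, even for general regular specifications. Three features separate it from the usual tiling reductions.

1. The specification reads only actions. It cannot see a wall or detect a collision.
2. When the machine does not accept, the agent must be able to explore *every* floor plan, including those that look nothing like an encoding.
3. A list of forbidden sequences has bounded memory and no distinguished initial state.

The central step is a rigidity property (Lemma 5.1). The specification simulates an imaginary agent in a fixed room. If one of the doors of this room obstructs exploration, then the real floor plan must contain an exact copy of the room. One such copy then forces a whole finite tiling.

The main limitation is that the lists we construct are long and artificial. The theorem rules out a general certification method, but particular lists can still be certified (Section 5.4). We also use coverage exactly as defined in [7], where a string may pass through a goal state.

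One application proposed in [7] is a teacher who approves a constraint before a student learns under it. Our results show that the teacher's knowledge of the environment cannot be replaced by trials on all grid worlds up to some computable size.

### 1.4 Related work

Undecidability is classical for automata that walk on two-dimensional pictures [3, 13], and Budach [6] constructed maze traps for finite automata. Those automata read their surroundings.

The use of collisions to control an unobserved position goes back to sensorless manipulation [9]. Obstacles have been used to simulate logic and automata under uniform control signals [2, 10]. In those works the board is designed or given, whereas we quantify over all boards.

We use the finite tiling problem of Kari [12] and the pattern theorem of Madras [14]. Lemma 3.2 adapts the standard device of making a regular language local by writing the run of its automaton into each string. Proposition 5.4 uses the counting method for forbidden substrings described by Rosenfeld and Shen [16].

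### 1.5 Organization

Section 2 gives definitions and the results that we quote. Section 3 converts automata into lists of forbidden sequences. Section 4 constructs the specification. Section 5 proves the main result and two positive results. Sections 6 and 7 contain the discussion and the conclusion.

## 2 Preliminaries

Let $\mathcal A=\{\mathsf N,\mathsf E,\mathsf S,\mathsf W\}$. We identify these actions with the vectors $(0,1),(1,0),(0,-1),(-1,0)$, and write $\bar a=-a$. Integer intervals are written $[\![i,j]\!]$. Distances are $\ell_1$ distances unless stated otherwise.

A *floor plan* is a finite nonempty set $V\subset\mathbb Z^2$ that is connected under unit moves. For $v\in V$ and $a\in\mathcal A$, put
$$
v\cdot a=\begin{cases}v+a&\text{if }v+a\in V,\\ v&\text{otherwise.}\end{cases}
$$
The second case is a *bump*. The notation extends to strings. A cell $s$ is *reachable from $v$ under* a language $L$ if $s=v\cdot l$ for some $l\in L$. A *grid world* $\mathbf G$ is a floor plan together with an initial cell $s^\circ$ and a goal cell.

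**Definition 2.1** ([7, Definition 5.3]). A prefix-closed language $\mathcal L$ *covers* $\mathbf G$ if, for every non-goal cell $s$ and every action $a$, there is a string $l$ with $s^\circ\cdot l=s$ and $la\in\mathcal L$.

By [7, Theorem 5.1], a supervisor that permits exactly the strings of $\mathcal L$ is optimality-preserving if and only if $\mathcal L$ covers $\mathbf G$. We therefore work only with coverage.

For a finite list $F$ of nonempty strings, let $\mathcal L_F$ be the set of strings with no substring in $F$. This language is closed under prefixes and suffixes. It is generated by a deterministic automaton whose states are prefixes of members of $F$. Coverage of a given grid world can thus be checked in polynomial time, by a search of the product automaton.

A *tile* is a map $\tau:\mathcal A\to[\![0,k]\!]$ that assigns a color to each side of a square. The *blank* tile has color $0$ on every side, and every tile set $\mathcal T$ is assumed to contain it. A *finite tiling* assigns a tile $\tau_z\in\mathcal T$ to each $z\in\mathbb Z^2$ so that $\tau_z(a)=\tau_{z+a}(\bar a)$ for all $z$ and $a$, and so that the set of non-blank positions is finite and nonempty.

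Turing machines are nondeterministic and start on an empty tape. The next lemma is a version of a standard reduction [12]. Appendix A gives a proof, since we need the size bound.

**Lemma 2.1.** From a Turing machine $\mathcal M$ one can compute in polynomial time a tile set that has a finite tiling if and only if $\mathcal M$ accepts. An accepting computation of $t$ steps gives a tiling whose non-blank tiles lie in a square of side $t+3$.

A *pattern* is a pair $(U_1,U_2)$ of disjoint finite subsets of $\mathbb Z^2$ with $U_1\ne\varnothing$. A floor plan $V$ *contains* it if $U_1\subseteq V$ and $U_2\cap V=\varnothing$. The pattern is *proper* if arbitrarily large floor plans contain it. We count floor plans up to translation.

**Theorem 2.1** (Madras [14, Theorem 2.1, Section 3.2 and Proposition 3.1], for site animals). For every proper pattern there are $\epsilon,\alpha>0$ such that, for all large $m$, all but a fraction $e^{-\alpha m}$ of the floor plans with $m$ cells contain at least $\epsilon m$ translates of the pattern.

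## 3 Automaton Model of Forbidden Sequences

In this section we show that lists of forbidden sequences can simulate arbitrary finite automata in grid worlds.

A string is *alternating* if each letter after the first is the opposite of the preceding one. Every string splits uniquely into maximal alternating substrings, which we call its *runs*.

**Lemma 3.1.** In every floor plan, $v\cdot a\bar aa=v\cdot a$. An alternating string displaces the agent by at most one cell.

**Proof:** The identity is clear if $v+a\in V$. Otherwise $v\cdot a=v$, and $\bar aa$ returns the agent to $v$ whether or not $v-a\in V$. Hence a nonempty alternating string acts as $a$ or as $a\bar a$ for some $a$. Finally, $v\cdot a\bar a\in\{v,v-a\}$. $\square$

The length of a run can therefore carry information without affecting where the agent ends up.

An *action graph* $\mathbf H$ is a finite nonempty directed graph whose edges are labeled by actions. Let $L(\mathbf H)$ be the set of labels of all its paths, starting at any vertex.

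**Lemma 3.2.** From an action graph $\mathbf H$ one can compute in polynomial time a list $F$ such that the following hold for all cells $v,s$ of every floor plan.

1. If $s$ is reachable from $v$ under $L(\mathbf H)$, then there is a string $l$ with $v\cdot l=s$ and $la\in\mathcal L_F$ for every $a\in\mathcal A$.
2. If $s$ is reachable from $v$ under $\mathcal L_F$, then some cell within distance $1$ of $s$ is reachable under $L(\mathbf H)$ from some cell within distance $1$ of $v$.

**Proof:** Whenever a path labeled $a\bar aa$ leads from $q$ to $q'$, add an edge labeled $a$ from $q$ to $q'$ if there is none. Repeat until no edge can be added. This takes polynomial time. By Lemma 3.1, it does not change reachability in any floor plan.

A *token* is either an edge or a two-edge path with a label of the form $a\bar a$. Number the tokens $1,\dots,R$. The *code* of token $i$ is $(a\bar a)^ia$ if its label is $a$, and $(a\bar a)^i$ if its label is $a\bar a$. Different tokens have different codes. A code has the same effect, the same first letter and the same last letter as the corresponding label.

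Call a run of a string *inner* if it is neither the first nor the last. Call a string *admissible* if

- every run has length at most $2R+2$;
- every inner run is a code; and
- any two consecutive inner runs encode tokens of which the second starts where the first ends.

Every violation is witnessed by a substring. This is either an alternating string of length $2R+3$, or one or two runs of length at most $2R+2$ together with one letter on each side. Such a substring causes a violation wherever it occurs. Let $F$ be the list of these $O(R^2)$ witnesses. Then $\mathcal L_F$ is the set of admissible strings.

The inner runs of an admissible string together act as the label of a path. Its first and last runs each displace the agent by at most one cell. This proves the second claim.

For the first claim, take a shortest path in the enlarged graph whose label leads from $v$ to $s$. The label has no substring $a\bar aa$, so its runs correspond to tokens. Replace each run by the code of its token, and call the result $l$. The runs of $l$ are exactly these codes. Appending a letter either lengthens the last run by one or starts a new run. In both cases the string is admissible. $\square$

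## 4 Constrained Behavior that Inspects a Room

Fix a tile set $\mathcal T$ with colors $[\![0,k]\!]$, where $k\ge1$.

### 4.1 The room and the shadow

Put
$$
n=2k+6,\qquad P=n+2,\qquad K=[\![0,n]\!]^2\setminus\{(0,0)\},\qquad c=(n,n).
$$
We call the floor plan $K$ the *room*, and the missing cell $(0,0)$ the *notch*. Transitions in $K$ are written $x\star l$, to distinguish them from transitions in the real floor plan. The specification will track a point of $K$, called the *shadow*, that executes the same actions as the agent.

The *line* of a pair $(x,a)\in K\times\mathcal A$ is the row number of $x$ if $a$ is horizontal, and the column number of $x$ if $a$ is vertical. We distinguish the following pairs.

- For $a\in\mathcal A$ and $i\in[\![1,k]\!]$, the *color door* of color $i$ on side $a$ is the bump $(d,a)$ of $K$ on line $2i+2$.
- The *entrance* is the pair $((n-2,n),\mathsf N)$.
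- The *exit* is the pair $(c,\mathsf E)$.

A *door* is a color door or the entrance. The doors and the exit are *guarded*, and all other pairs are *unguarded*. We will often use the following fact:

$$\text{every guarded pair is a bump of }K\text{, and its line is even and at least }4.\tag{1}$$

A string is *free at* $x$ if its execution in $K$ from $x$ uses no guarded pair.

```
8   . . . . d . e . c
7   . . . . . . . . .
6   . . . . . . . . .
5   . . . . . . . . .
4   d . . . . . . . d
3   . . . . . . . . .
2   . . . . . . . . .
1   . . . . . . . . .
0   # . . . d . . . .
    0 1 2 3 4 5 6 7 8
```

*Figure 1: The room for $k=1$, with the cells of the color doors (d), the entrance (e), the exit (c), and the notch (#).*

The following three operations act on a set $C\subseteq K$ of possible positions. Each is a string of length $O(n)$ that is free at every point of $C$, by (1).

*Carrying.* Suppose that $C+u\subseteq K$. Apply the unit moves that make up $u$, taking the $\mathsf N$ and $\mathsf E$ moves first. Each intermediate position of $x\in C$ lies in the square, and is coordinatewise at least $x$ or at least $x+u$. It is therefore not the notch. So every point is translated by $u$ along a shortest lattice path, without a bump.

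*Flattening.* If $C$ lies in two consecutive rows, carry it into rows $2$ and $3$ and apply $\mathsf E^n$. This erases horizontal differences and preserves vertical ones. Using columns $2$ and $3$ and the string $\mathsf N^n$ erases vertical differences instead.

*Turning.* Carry a horizontally adjacent pair to $\{(0,1),(1,1)\}$ and apply $\mathsf S$. The result is $\{(0,1),(1,0)\}$. After erasing the horizontal difference, the point that was to the west is directly north of the other. Similarly, carry a vertically adjacent pair to $\{(1,0),(1,1)\}$, apply $\mathsf W$, and erase the vertical difference. The point that was to the north is then directly west of the other.

Call $\mathsf N$ and $\mathsf W$ *positive*, and $\mathsf S$ and $\mathsf E$ *negative*. Turning changes the axis of the difference between two adjacent points and preserves its sign.

**Lemma 4.1.** For distinct $x,y\in K$, some string that is free at both takes them to adjacent cells.

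**Proof:** While the rows of the two points differ by at least $2$, apply $\mathsf N$, with the following precaution. If the upper point is at a north door, first apply one of $\mathsf E,\mathsf W$ that is unguarded for the lower point. This puts the upper point in an odd column. Each $\mathsf N$ raises the lower point and reduces the row difference by at most $1$. We thus arrive at two distinct points whose rows differ by at most $1$.

Carry these points into rows $2$ and $3$, and apply $\mathsf E$ repeatedly. The column difference falls to zero in steps of at most $1$, so at some moment the points are adjacent. $\square$

### 4.2 Testing doors without observing them

**Definition 4.1.** A floor plan $V$ *has a room at* $\omega\in\mathbb Z^2$ if $K+\omega\subseteq V$ and $(x+\omega)\cdot a=(x\star a)+\omega$ for every unguarded pair $(x,a)$. A door $(d,a)$ of this room is *open* if $d+a+\omega\in V$, and *closed* otherwise.

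A *condition* is a conjunction of declarations, each stating that a certain door is open or that it is closed. We require at least one door to be declared open. Every condition is therefore false in $K$ itself.

**Lemma 4.2.** For each condition $\varphi$ one can compute in polynomial time a cell $x_\varphi\in K$ and a string $w_\varphi$ with the following properties.

1. The execution of $w_\varphi$ in $K$ from $x_\varphi$ does not use the exit.
2. If $V$ has a room at $\omega$, then the execution of $w_\varphi$ in $V$ from $x_\varphi+\omega$ stays within distance $1$ of $K+\omega$ and ends in $K+\omega$. It ends at $(x_\varphi\star w_\varphi)+\omega$ if and only if $\varphi$ is false in that room.

**Proof:** Take $\omega=0$. To *probe* a door $(d,a)$ is to apply $a\bar a$. From $d$, the probe ends at $d$ if the door is open, and at $d-a$ if it is closed. From $d-b$, where $b\perp a$, it ends at $d-b-a$, by (1).

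We process the declarations one at a time. We maintain adjacent cells $p,q\in K$ such that the string built so far ends at $p$ if all processed declarations are true, and at $q$ otherwise.

For the first declaration, concerning a door $(d,a)$, set $x_\varphi=d$ and probe. This gives $p-q=a$ if the door is declared open, and $p-q=\bar a$ if it is declared closed.

Consider a later declaration, concerning a door $(d,a)$. Turn if necessary so that $b=p-q$ is perpendicular to $a$. Carry the pair so that $p$ goes to $d$, and probe. With $r=d-b-a$, there are three possible outcomes:

| Earlier declarations | Door | Position |
|---|---|---|
| not all true | either | $r$ |
| all true | closed | $r+b$ |
| all true | open | $r+b+a$ |

*The door is declared open.* Erase differences parallel to $b$. This merges the first two outcomes, and the new pair has $p-q=a$.

*The door is declared closed, and $a$ and $b$ have opposite signs.* Then $a+b=\pm(1,1)$. The first and third outcomes are the southwest and northeast cells of a $2\times2$ block, in some order.

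If $b$ is negative, the second outcome is the southeast cell. Carry the outcomes into the block $\{0,1\}\times\{1,2\}$ and apply $\mathsf{SW}$, which acts by
$$
(0,1)\mapsto(0,1),\qquad (1,2)\mapsto(0,1),\qquad (1,1)\mapsto(1,0).
$$
This merges the first and third outcomes. Flattening then gives a pair with $p-q$ negative. If $b$ is positive, the second outcome is the northwest cell. We use the block $\{1,2\}\times\{0,1\}$ and the string $\mathsf{WS}$, and obtain a pair with $p-q$ positive. In both cases the sign of $p-q$ is preserved.

It remains to order the declarations so that only these cases occur. Give each door the sign of its action. Choose a door that is declared open, and let $\sigma$ be its sign. Process, in this order:

1. the doors of sign $\sigma$ declared closed, after each of which $p-q$ has sign $-\sigma$;
2. the chosen door, after which $p-q$ has sign $\sigma$;
3. the doors of sign $-\sigma$ declared closed;
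4. the remaining doors declared open.

Apart from the probes, all moves are free at all possible positions, so they act in $V$ as in $K$. Since $\varphi$ is false in $K$, the final cell $q$ equals $x_\varphi\star w_\varphi$. Both properties follow. $\square$

### 4.3 Specification language

Let $\Phi$ consist of the following conditions.

- **(C1)** For each two color doors on the same side: both are open.
- **(C2)** For each tile $\tau\notin\mathcal T$: on every side $a$, the door of color $i$ is open exactly when $i=\tau(a)$.
- **(C3)** The entrance is open and every color door is closed.

There are $O(k^4)$ of them. Each declares some door open, because the blank tile belongs to $\mathcal T$.

A *macro* is a pair $(x,w)$, regarded as a transition from $x\in K$ to $x\star w$ with label $w$. The first three kinds of macro are:

- a *step* $(x,a)$ for each unguarded pair;
- a *crossing* $(d,a^P)$ for each color door $(d,a)$;
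- a *test* $(x_\varphi,w_\varphi)$ for each $\varphi\in\Phi$.

Let $\ell$ be the greatest length of their labels, and put $h=\ell+n+1$ and $J=h+n+2$. The last macro is

- the *escape* $(c,\ \mathsf E^J\mathsf S^J\mathsf E^J\mathsf N^J)$.

The escape returns the shadow to $c$. It is the only macro during which the shadow uses the exit.

Subdividing each macro into edges labeled by single actions gives an action graph $\mathbf H$. Let $F$ be the list obtained from $\mathbf H$ by Lemma 3.2. Our specification language is $\mathcal L_F$. The construction takes time polynomial in $k$.

## 5 Undecidability of Optimality Preservation

### 5.1 An obstruction to exploration yields a tiling

Fix an arbitrary floor plan $V$ and an initial cell $s^\circ$. For $v\in V$, let $X(v)$ be the set of all $x\in K$ such that some sequence of macros takes the shadow from $c$ to $x$ and the agent from $s^\circ$ to $v$. If $x\in X(v)$, and either $(x,w)$ is a macro or $w$ is free at $x$, then
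$$
x\star w\in X(v\cdot w).
$$

Call $v$ *attained* if $X(v)\neq\varnothing$. A *barrier* is a pair $(u,a)$ such that $u$ is attained and $u+a$ is an unattained cell of $V$. Since every unguarded pair is a step,

$$\text{if }(u,a)\text{ is a barrier, then }(x,a)\text{ is guarded for every }x\in X(u).\tag{2}$$

**Definition 5.1.** A room at $\omega$ is *locked* if $X(x+\omega)=\{x\}$ for every $x\in K$.

**Lemma 5.1.** Let $(u,a)$ be a barrier, and suppose that $(d,a)$ is a door for some $d\in X(u)$. Then $V$ has a locked room at $u-d$, and this door is open there.

**Proof:** Translate $V$ so that $u=d$.

*Step 1: $K\subseteq V$.* Otherwise, choose $y\in K\setminus V$ nearest to $d$. Carry the shadow from $d$ to $y$, and let $x=y-b$ be the cell preceding $y$. The agent accompanies the shadow as far as $x$ and then bumps. Thus $y\in X(x)$.

Since $K$ does not extend beyond $d$ in direction $a$, we have $b\ne a$, and so $d+b\in K$. Carry $\{x,y\}$ to $\{d,d+b\}$. The route from $x$ to $d$ consists of cells of $K$ that are nearer to $d$ than $y$ is, so the agent follows it. Hence $d+b\in X(d)$. But $(d+b,a)$ either is not a bump or lies on an odd line. This contradicts (1) and (2).

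So $K\subseteq V$. Carrying from $d$ shows that $x\in X(x)$ for every $x\in K$.

*Step 2: if $x\in K$, $y\in X(x)$ and $\|y-x\|_\infty=1$, then $y-x$ is parallel to $a$.* Otherwise, $y-x=b+ja$ with $b$ an action perpendicular to $a$ and $j\in\{-1,0,1\}$. Carry the pair so that $x$ goes to $d-a$. This is possible because $d+b+(j-1)a\in K$, and the agent follows by Step 1.

The shadow is now on an odd line for the action $a$, so $a$ is a step. Applying it brings the agent to $d$ and leaves the shadow on that odd line. This again contradicts (1) and (2).

*Step 3: the walls of the room are present.* Let $(x,b)$ be an unguarded bump of $K$, and suppose that $x+b\in V$. The string $b\bar b$ is free at $x$. It returns the agent to $x$ and takes the shadow to $x-b$. Therefore
$$
x-b\in X(x).\tag{3}
$$
By Step 2 this is impossible when $b\perp a$. So all unguarded moves perpendicular to $a$ act in $V$ as in $K$.

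It follows that, for $x\in K$, no $y\in X(x)$ is adjacent to $x$. Indeed, $y-x$ would be parallel to $a$ by Step 2. Carry this pair to the notch and apply the single move $\mathsf S$ or $\mathsf W$ used in turning. That move is unguarded and perpendicular to $a$, so it acts in $V$ as in $K$. It leaves the agent and the shadow at $(0,1)$ and $(1,0)$ in some order, contrary to Step 2.

Thus (3) is impossible for every $b$, and $V$ has a room at $0$.

*Step 4: the room is locked.* Suppose that $x\in K$, $y\in X(x)$ and $y\ne x$. By Step 3, the string given by Lemma 4.1 acts on $x$ in $V$ as in $K$. It therefore makes the agent and the shadow adjacent, which Step 3 excludes.

Finally, the door is open because $u+a\in V$. $\square$

**Lemma 5.2.** Suppose that $V$ has a locked room at $\omega$. Then every condition in $\Phi$ is false there. If a color door $(d,a)$ is open there, then $V$ has a locked room at $\omega+Pa$.

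**Proof:** Take $\omega=0$. By Lemma 4.2, the test for a true condition would leave the agent and the shadow at different cells of $K$. This proves the first claim.

Let $(d,a)$ be an open color door. We first show that the doorway $o=d+a$ is not attained. The two neighbors of $o$ in the directions perpendicular to $a$ lie outside $V$, by (1) and Definition 4.1.

Suppose that $y\in X(o)$. We may assume that $(y,\bar a)$ is unguarded, since otherwise a step perpendicular to $a$ moves the shadow to an odd line and leaves the agent at $o$. Then $y\star\bar a\in X(d)=\{d\}$. This is impossible, because no transition of $K$ with action $\bar a$ ends at $d$.

Now apply the crossing $(d,a^P)$. It leaves the shadow at $d$ and takes the agent to $d+ja$, for some $1\le j\le n+2$. The string $\bar a^{\,n}$ is free at $d$. If $j\le n+1$, its first $j-1$ letters would bring the agent to $o$. Hence $j=n+2$.

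The string $\bar a^{\,n}$ now takes the agent to $d+2a$ and the shadow to $d'=d-na$. Thus $(d+2a,\bar a)$ is a barrier, $d'\in X(d+2a)$, and $(d',\bar a)$ is a color door. Lemma 5.1 gives a locked room at $d+2a-d'=Pa$. $\square$

**Proposition 5.1.** If $\mathcal T$ has no finite tiling, then $\mathcal L_F$ covers every grid world.

**Proof:** Suppose first that some barrier satisfies the hypothesis of Lemma 5.1. After translating $V$, there is a locked room at $0$ with an open door. Let $Z$ be the finite set of all $z\in\mathbb Z^2$ such that $V$ has a locked room at $Pz$. By Lemma 5.2, every condition in $\Phi$ is false in each of these rooms.

For $z\in Z$, let $\tau_z(a)$ be the color of the open color door on side $a$, or $0$ if there is none. This is well defined by (C1), and $\tau_z\in\mathcal T$ by (C2). The tile $\tau_0$ is not blank, by (C3). For $z\notin Z$, let $\tau_z$ be blank.

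If $\tau_z(a)=i\ne0$, then $z+a\in Z$ by Lemma 5.2. The door of color $i$ on side $\bar a$ of that room opens onto the same doorway cell, so $\tau_{z+a}(\bar a)=i$. We have obtained a finite tiling, which is a contradiction.

By (2), every barrier $(u,a)$ therefore has $a=\mathsf E$ and $X(u)=\{c\}$. In particular, the set of attained cells is closed under $\mathsf N$, $\mathsf S$ and $\mathsf W$.

Apply the escape at such a barrier. The agent moves first to $u+\mathsf E$, and then by moves $\mathsf E,\mathsf S,\mathsf N$ to an attained cell. Retracing this route to $u+\mathsf E$ uses only $\mathsf W,\mathsf N,\mathsf S$. So $u+\mathsf E$ is attained, which is again a contradiction.

There is thus no barrier. Since $V$ is connected, every cell is attained, and is hence reachable from $s^\circ$ under $L(\mathbf H)$. Coverage follows from Lemma 3.2(1). $\square$

### 5.2 A tiling yields an obstruction to exploration

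We now build one room for each tile. An agent that starts in agreement with its shadow will remain in agreement with it. A path of $\mathbf H$ may start anywhere, however, so we add a large hall that the agent can leave only in a way that establishes agreement.

Suppose that $\mathcal T$ has a finite tiling $(\tau_z)$, and let $Z$ be its set of non-blank positions. By making all but one component blank, we may assume that $Z$ is connected through sides of nonzero color. Translate so that $0$ is a topmost element of $Z$. Let $V_0$ be the union of

- the rooms $K+Pz$, for $z\in Z$;
- the doorway $d+a+Pz$ whenever $z\in Z$ and $(d,a)$ is the color door of color $\tau_z(a)\ne0$;
- the *hall* $B=[\![n-4-h,\,n-4]\!]\times[\![n+2,\,J]\!]$;
- the cell $(n-3,J)$ and the *shaft* $\{n-2\}\times[\![n+1,J]\!]$;
- the *annex* $[\![n-1,n+1]\!]\times\{n+3\}$.

The rooms and doorways lie at height at most $n$. The only way out of the hall is to take $\mathsf E$ at its northeast corner $c_B=(n-4,J)$. This leads to the shaft, which descends to the entrance of the room at $0$. The annex is a dead end on the east side of the shaft.

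So $V_0$ is a floor plan with a room at each $Pz$, $z\in Z$. In each of these rooms the exit is a bump and every condition in $\Phi$ is false. Let $v_0$ be the southwest corner of the hall.

**Proposition 5.2.** In $V_0$, the annex cells $(n,n+3)$ and $(n+1,n+3)$ are not reachable from $v_0$ under $\mathcal L_F$.

**Proof:** Let $v$ denote the position of the agent and $x$ that of the shadow. Call $(v,x)$ *confined* if either

- $v=x+Pz$ for some $z\in Z$; or
- $v\in B$ and $c_B-v\ \ge\ c-x$ coordinatewise.

We claim that a macro applied at a confined pair ends at a confined pair, and that the agent does not enter the annex on the way.

Suppose that $v=x+Pz$. A step preserves this equality by Definition 4.1, and a test preserves it by Lemma 4.2. A crossing leaves the agent in place if the door is closed, and otherwise takes it to the corresponding cell of the next room. The escape runs down and up the east column of the room. None of these macros enters the annex.

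Suppose that $v\in B$, and consider a macro other than the escape, one letter at a time. The letters $\mathsf N$ and $\mathsf E$ lower one coordinate of each of $c_B-v$ and $c-x$ by $1$, stopping at $0$; the notch never blocks these moves. The letters $\mathsf S$ and $\mathsf W$ raise one coordinate of $c-x$ by at most $1$, and never above $n$. They raise the same coordinate of $c_B-v$ by $1$, unless it already equals $h>n$.

The inequality is thus preserved while the agent is in the hall. To leave, the agent must take $\mathsf E$ at $c_B$. The inequality would then force $x=c$, so the shadow would use the exit. This happens only in the escape.

Now consider the escape. From the top row of the hall, its four parts take the agent successively to $(n-2,J)$, $(n-2,0)$, $(n,0)$ and $c$. From any other row, the agent stays in the hall and ends at $c_B$. The shadow ends at $c$ in both cases. This proves the claim.

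Finally, let the agent start within distance $1$ of $v_0$ and follow any path of $\mathbf H$. Extend the path, if necessary, so that it ends at the end of a macro. It then consists of a possibly empty final part of one macro, followed by complete macros.

If this first part has length at most $\ell$, the agent remains in the hall, at distance at least $h-1-\ell=n$ from its north and east sides. The resulting pair is confined wherever the shadow is. Otherwise the first part is a suffix of the escape. The agent then takes $\mathsf E$ only in the bottom two rows of the hall, so it remains in the hall. The shadow ends at $c$, and the pair is again confined.

By the claim, no annex cell is reachable under $L(\mathbf H)$ from a cell within distance $1$ of $v_0$. Lemma 3.2(2) completes the proof. $\square$

### 5.3 The main result

**Theorem 5.1.** There is a polynomial-time algorithm that transforms a Turing machine $\mathcal M$ into a finite list $F$ of strings over $\{\mathsf N,\mathsf E,\mathsf S,\mathsf W\}$ with the following properties.

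**(a)** If $\mathcal M$ does not accept, then $\mathcal L_F$ covers every grid world.

**(b)** If $\mathcal M$ accepts in $t$ steps, then $\mathcal L_F$ fails to cover some grid world contained in a square whose side is bounded by a fixed polynomial in $t$ and the size of $\mathcal M$.

**(c)** If $\mathcal M$ accepts, then there are $\epsilon,\alpha>0$ such that, for all large $m$, all but a fraction $e^{-\alpha m}$ of the floor plans with $m$ cells have the following property. From every initial cell, at least $\epsilon m$ cells are unreachable under $\mathcal L_F$.

**Proof:** Apply Lemma 2.1 and then the construction of Section 4. Part (a) is Proposition 5.1.

For (b), use $V_0$ with initial cell $v_0$. It fits in a square of side $O(P(t+3)+h)$. At least one of the two unreachable cells in Proposition 5.2 is not the goal.

For (c), let $U_1=V_0$, and let $U_2$ be the set of cells outside $V_0$ that are adjacent to $V_0\setminus\{v_0\}$. This pattern is proper, since a straight corridor of any length can be attached to the west of $v_0$ without meeting $U_2$.

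Let $V$ contain the pattern, and let the initial cell lie outside $V_0$. Suppose that a string of $\mathcal L_F$ leads to the last annex cell $(n+1,n+3)$. The agent must pass through $v_0$. After its last visit to $v_0$ it stays in $V_0\setminus\{v_0\}$, where the transitions of $V$ and $V_0$ agree. The corresponding suffix also belongs to $\mathcal L_F$, which contradicts Proposition 5.2.

So every translate of the pattern whose copy of $V_0$ avoids the initial cell contributes an unreachable cell. Different translates contribute different cells, and the initial cell lies in at most $|V_0|$ of the copies. Part (c) now follows from Theorem 2.1, after halving $\epsilon$. $\square$

**Corollary 5.1.**

1. The certification problem is $\Pi^0_1$-complete, and in particular undecidable. It remains undecidable under the promise that $F$ satisfies the conclusion of either (a) or (c).
2. Among the lists that fail to cover some grid world, the size of the smallest such world is not bounded by any computable function of the list.
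3. Given $F$ and $D$, deciding whether $\mathcal L_F$ covers every grid world contained in a $D\times D$ square is coNP-complete for $D$ in unary, and coNEXP-complete for $D$ in binary.

**Proof:** Grid worlds can be enumerated and checked one at a time, so the problem is in $\Pi^0_1$. Theorem 5.1 reduces non-acceptance to it and respects the promise. A computable bound as in the second statement would turn the enumeration into a decision procedure.

For the third statement, failure is certified by guessing a grid world and checking it in time polynomial in $D$ and the size of $F$. For hardness, take a language in NP or NEXP and an input $y$. Let $\mathcal M$ write $y$ on its tape and run the machine for that language. If $\mathcal M$ accepts, it does so within a known polynomial or exponential number $t$ of steps, respectively. Let $D$ be the corresponding bound in Theorem 5.1(b). By (a) and (b), the instance $(F,D)$ is positive exactly when $y$ is not in the language. $\square$

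**Remark 5.1.** The loss of optimality in (b) and (c) does not depend on the update rule. Take a pair $(s,a)$ with $s$ unreachable, and two reward functions that differ only at this pair. They produce the same experience under supervision. In the discounted problem, a sufficiently large reward makes $a$ the only optimal action at $s$, while a sufficiently negative reward makes it suboptimal. No learning algorithm can converge almost surely to an optimal policy for both.

### 5.4 Deciding coverage in special cases

The undecidability requires both dimensions of the floor plan to be unbounded.

**Proposition 5.3.** Given a prefix-closed regular language $\mathcal L$ and an integer $D$, it is decidable whether $\mathcal L$ covers every grid world with at most $D$ rows.

**Proof:** Read such a world column by column, as a string over a finite alphabet. Take a deterministic automaton that generates $\mathcal L$, with initial state $q^\circ$. Coverage fails at $(s,a)$ exactly when there are sets $Y_q\subseteq V$, one for each state $q$, such that

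- $s^\circ\in Y_{q^\circ}$;
- $Y_q\cdot b\subseteq Y_{q'}$ for each transition from $q$ to $q'$ labeled $b$; and
- $s\notin Y_q$ whenever $a$ is enabled at $q$.

A set of cells is described by $D$ sets of column positions. Hence this property, and the connectedness of $V$, can be expressed in monadic second-order logic on finite strings. Satisfiability in that logic is decidable [5]. $\square$

The freedom in Lemma 3.1 also gives a sufficient condition that depends only on the lengths of the forbidden sequences.

**Proposition 5.4.** If $\sum_{f\in F}(7/8)^{|f|}\le 1/11$, then $\mathcal L_F$ covers every grid world. The string $l$ in Definition 2.1 can be chosen at most three times as long as a shortest route from $s^\circ$ to $s$.

**Proof:** Let $a_1\cdots a_t$ be a shortest route, so that $a_{i+1}\ne\bar a_i$. Replace each $a_i$ by one of the two blocks $a_i$ and $a_i\bar a_ia_i$. Every resulting string leads to $s$, and its runs are its blocks.

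For $f\in F$, let $f'$ be $f$ without its last letter. It suffices to choose the blocks so that no $f'$ occurs, since any action can then be appended. Let $\rho(f)$ be the number of runs of $f'$. We may discard $f$ if $f'$ has a run longer than $3$, so we may assume $\rho(f)\ge(|f|-1)/3$. The hypothesis forces $|f|\ge18$, and hence $\rho(f)\ge2$.

Let $g_i$ count the choices of the first $i$ blocks that contain no $f'$, with $g_0=1$. We show by induction that $g_i\ge\frac32g_{i-1}$. An occurrence of $f'$ that ends in block $i$ determines blocks $i-\rho(f)+2,\dots,i-1$. Of the $2g_{i-1}$ extensions of good choices, it therefore spoils at most
$$
2g_{i-\rho(f)+1}\le 2\,(2/3)^{\rho(f)-2}\,g_{i-1},
$$
and it spoils none if $\rho(f)>i$. Since $2/3<(7/8)^3$, we have $(2/3)^{\rho(f)}\le(7/8)^{|f|-1}$. The total number of spoiled extensions is thus at most
$$
\tfrac92\cdot\tfrac87\cdot\tfrac1{11}\,g_{i-1}\le\tfrac12\,g_{i-1}.
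$$
This completes the induction, and shows that $g_t>0$. $\square$

For instance, any $r$ sequences of length at least $18+8\ln r$ may be forbidden without loss of optimality in any grid world. The logarithmic order cannot be improved, since forbidding all $4^j$ strings of length $j$ leaves a finite language.

## 6 Discussion

Theorem 5.1 shows that the assumption of a known model in [7] cannot simply be removed. With the floor plan, certification takes polynomial time. With only its dimensions, certification is coNP-complete. With neither, the lists that preserve optimality are not even recursively enumerable, so no sound system of mechanically checkable certificates can account for all of them.

The undecidability passes to any specification formalism that can express forbidden sequences, including finite automata and linear temporal logic. It also passes to every class of stochastic grid worlds that contains the deterministic ones and in which the intended transition always has positive probability. In such a class, the strings supplied by part (a) still visit every pair with positive probability, and the counterexample in part (b) is still available.

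Several questions remain open. Part (c) is asymptotic and says nothing about typical grids of practical size. We do not know whether the problem is decidable for obstacle-free rectangles of unknown dimensions, or for lists with a fixed number of members. Nor does our proof cover the variant of Definition 2.1 in which strings may not pass through the goal, because a macro could then be interrupted.

## 7 Conclusion

We have studied whether optimality preservation under constrained exploration can be established before the environment is known. For grid worlds with four actions and finite lists of forbidden sequences, this is undecidable, even when the list is promised either to work everywhere or to fail almost everywhere. Guarantees that hold without a model must therefore restrict the environments or the specifications further. Bounded height and sparse lists are two restrictions that suffice.

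## Appendix A: Proof of Lemma 2.1

We may assume that $\mathcal M$ has one tape, infinite to the right, and that every transition moves the head. Let $q_0$ be the initial state, $q_{\rm acc}$ the accepting state, and $\sqcup$ the empty tape symbol.

The nonzero colors are the tape symbols $\gamma$, the pairs $(q,\gamma)$, the arrows $\overrightarrow q$ and $\overleftarrow q$ for states $q$, and six marks $\mathsf b,\mathsf b',\mathsf l,\mathsf r,\mathsf t,\bullet$. We write a tile as (west, south, east, north). The non-blank tiles are the following, for all $q$ and $\gamma$.

| Kind | Tiles |
|---|---|
| bottom | $(0,0,\mathsf b,\mathsf l)$, $(\mathsf b,0,\mathsf b',(q_0,\sqcup))$, $(\mathsf b',0,\mathsf b',\sqcup)$, $(\mathsf b',0,0,\mathsf r)$ |
| side | $(0,\mathsf l,\bullet,\mathsf l)$, $(\bullet,\mathsf r,0,\mathsf r)$ |
| top | $(0,\mathsf l,\mathsf t,0)$, $(\mathsf t,\gamma,\mathsf t,0)$, $(\mathsf t,(q_{\rm acc},\gamma),\mathsf t,0)$, $(\mathsf t,\mathsf r,0,0)$ |
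| copy | $(\bullet,\gamma,\bullet,\gamma)$ |
| receive | $(\overrightarrow q,\gamma,\bullet,(q,\gamma))$, $(\bullet,\gamma,\overleftarrow q,(q,\gamma))$ |
| move | $(\bullet,(q,\gamma),\overrightarrow{q'},\gamma')$ for each right-moving transition $(q,\gamma)\to(q',\gamma')$, and $(\overleftarrow{q'},(q,\gamma),\bullet,\gamma')$ for each left-moving one |

An accepting computation of $t$ steps uses at most $t+1$ tape cells. Its space-time diagram, with the frame, tiles a rectangle of width $t+3$ and height $t+2$ whose outer colors are all $0$.

Conversely, consider a finite tiling. A lowest non-blank tile has south color $0$, so it is a bottom tile. By finiteness, it belongs to a complete bottom row. The north colors of this row spell $\mathsf l\,C\,\mathsf r$, where $C$ is the initial configuration on a finite part of the tape.

Suppose that the north colors of a row spell $\mathsf l\,C\,\mathsf r$ for some configuration $C$. The tile above $\mathsf l$ is a top tile or a side tile. In the first case the whole next row consists of top tiles, so $C$ is accepting.

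In the second case the next row has side tiles at both ends, with copy, receive and move tiles between them. Exactly one of these is a move tile, namely the one above the head. Each arrow color joins a move tile to a receive tile, so there is exactly one receive tile, on the appropriate side of the head. The north colors of this row therefore spell $\mathsf l\,C'\,\mathsf r$ for a successor $C'$ of $C$.

Since the tiling is finite, the first case eventually occurs. Hence $\mathcal M$ accepts. $\square$
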